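# Cheap Black-Box Audits of Approximate Model Counts Cost $\tilde\Theta(n^2)$ Calls to a $\Sigma_2^P$ Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditable approximate model counter returns an estimate together with a certificate. Meel, Chakraborty and Akshay measure the cost of an audit by the number of variables in its $\Sigma_2^P$ query. For formulas on $n$ variables, they reduced this cost from $O(n^2\log^2 n)$ to $O(n\log n)$ by giving the counter a $\Sigma_3^P$ oracle in place of a $\Sigma_2^P$ oracle. They did not show that the stronger oracle is needed.

We determine what that oracle is worth, up to a logarithmic factor. We consider deterministic polynomial-time algorithms that use the formula as a black box. The approximation factor is fixed, NP calls are not charged, and oracles return arbitrary witnesses. We prove that $o(n^2/\log n)$ calls to a $\Sigma_2^P$ oracle force an audit on $\Omega(n^2)$ variables, a bound already attained with $O(\log n)$ calls. We then construct a counter that makes $O(n^2)$ such calls and is audited on $O(n)$ variables. In this model, no counter achieves a sublinear audit, whatever its oracle.

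## 1 Introduction

A user of a model counter may not trust its implementation. Certificates address this concern, provided that they are easy to check. But a certificate that is easier to check may be harder to find. This raises the question: *how much extra work must a counter do to make its audit cheap?*

Meel, Chakraborty and Akshay [7] began the study of this question for deterministic approximate counting. They audit Stockmeyer's counter [11], which makes $O(n\log n)$ calls to a $\Sigma_2^P$ oracle, with a $\Sigma_2^P$ query on $O(n^2\log^2 n)$ variables. Their final counter makes $O(n\log n)$ calls to a $\Sigma_3^P$ oracle. Its auditor uses a coNP check for the upper bound on the count, and a $\Sigma_2^P$ query on $O(n\log n)$ variables for the lower bound. The certificate for the lower bound is a list of hash functions under which the solutions cover every cell. Being such a list is a $\Pi_2^P$ property, so a direct search for one uses $\Sigma_3^P$.

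These results suggest a tradeoff, but all of them are upper bounds. We ask: (a) can a $\Sigma_2^P$ counter with the same number of calls have an equally cheap audit, and (b) if not, can it do so with more calls? Our contributions are as follows. Throughout, the approximation factor is any constant $k>1$, NP calls are not charged, and oracles return arbitrary witnesses.

1. With $O(\log n)$ calls to a $\Sigma_2^P$ oracle, audit complexity $O(n^2)$ is achievable (Theorem 3.2).
2. For polynomial-time black-box algorithms, $o(n^2/\log n)$ such calls force audit complexity $\Omega(n^2)$ (Theorem 4.6). The algorithms of [7] are black-box, so the tradeoff proposed there is real at their number of calls.
3. With $O(n^2)$ calls to a $\Sigma_2^P$ oracle, or one call to a $\Sigma_3^P$ oracle, audit complexity $O(n)$ is achievable (Theorem 5.5). This is optimal for black-box auditors (Proposition 4.7).

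The third result rests on a general construction. Given exponentially many NP sets, all promised to be dense, a $\Sigma_2^P$ oracle suffices to find one short list in which all of them remain dense (Theorem 5.4).

We know of no published lower bound on audit complexity. Tan et al. [12] certify a randomized counter, given trusted random bits. Viola [15] proves a relativized quadratic lower bound for simulating probabilistic time in $\Sigma_2$ time. Tell [14] bounds black-box reductions from hitting a dense set to estimating its density. Neither bound concerns searching for certificates with a $\Sigma_2^P$ oracle.

Our proofs borrow several tools. The lower bound uses encoding arguments in the style of Razborov [9] and the potential of Erdős and Selfridge [1]. The construction uses Lautemann's shifts [6] and the connection between samplers and list decoding [13]. It also adapts the tree argument for the weak pigeonhole principle and range avoidance [8, 4, 5], whose tree goes back to [2].

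Section 2 fixes the model. Sections 3, 4 and 5 prove the three results in order, and Section 6 discusses what remains open.

## 2 Preliminaries

We write $sol(F)\subseteq\{0,1\}^n$ for the set of solutions of $F$. Logarithms are binary. We write $\mathcal H(n,m,t)$ for the standard $t$-wise independent family of maps $\{0,1\}^n\to\{0,1\}^m$. Its members are indexed by the strings of length $t\max(n,m)$.

We use the following list-decoding theorem.

**Proposition 2.1 ([3]).** Given $N$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, and integers $\kappa\ge1$ and $t>\sqrt{\kappa N}$, one can list all polynomials of degree at most $\kappa$ passing through at least $t$ of the points. The algorithm is deterministic and takes time polynomial in $N$ and $|\mathbb F|$.

**Oracle calls.** A query is a prenex sentence whose matrix is a circuit that may contain gates for $F$. Its variables are its quantified Boolean variables. A $\Sigma_2^P$ call on $\exists y\,\forall z\,C^F(y,z)$ returns No if the sentence is false, and some witness $y$ otherwise. NP calls and $\Sigma_3^P$ calls behave likewise. Algorithms must be correct whichever witnesses are returned. A sentence beginning with $\forall$ is checked by querying its negation.

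### 2.1 Audit Complexity and Call Complexity

**Definition 2.2.** A *$k$-auditable counter* is a pair of deterministic polynomial-time oracle algorithms. The counter outputs an estimate $\mathsf{CntEst}$ and a certificate, which the auditor must accept. Whenever the auditor accepts an estimate with any certificate, we require
$$|sol(F)|/k\le\mathsf{CntEst}\le k\,|sol(F)|.$$
The auditor has NP and $\Sigma_2^P$ oracles, and so does the counter unless stated otherwise. The *call complexity* $q$ is the worst-case total number of $\Sigma_2^P$ calls made by the pair. The *audit complexity* $r$ is the largest number of variables in a $\Sigma_2^P$ call of the auditor.

The pair is *black-box* if it accesses $F$ only through $F$-gates, runs in time polynomial in $n$, and is correct for every Boolean function $F$. Our algorithms are black-box, so they apply to CNF formulas and to circuits.

The proof of the $O(n\log n)$ bound in [7] also counts only the variables of the $\forall\exists$ check. This convention matters. The formula $\varphi_{stock}$ printed there shares one colliding assignment among all hash functions, whereas its analysis needs one for each function. We use the repaired formula $\psi$ below. Our bounds on $r$ say nothing about the size of this coNP check.

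## 3 A Counter with Few Calls and its Audit

Fix a rational $\varepsilon\in(0,1/10]$ with $1-4\varepsilon\ge1/k$, and put $S=sol(F)$. An NP call detects and audits the case $S=\emptyset$, so assume $S\neq\emptyset$. The first step is the method of Sipser [10] and Stockmeyer [11].

**Lemma 3.1.** With $O(\log n)$ calls to a $\Sigma_2^P$ oracle, one can find an integer $U$ with $|S|\le U\le(1+\varepsilon)|S|$, and a certificate of $|S|\le U$ that is checked by one NP call.

*Proof.* Choose $s=O(\log n)$ with $8(sn+2)\le(1+\varepsilon)^s$. Let $F'$ be the conjunction of $s$ disjoint copies of $F$. With $h_i\in\mathcal H(sn,m,2)$, define
$$\psi(m):=\exists h_1\dots h_m\ \forall z,z_1,\dots,z_m\ \Big(F'(z)\to\bigvee_{i}\neg\big(F'(z_i)\wedge z_i\ne z\wedge h_i(z_i)=h_i(z)\big)\Big).$$
This says that each solution is alone in its cell under some $h_i$, so it implies $|S|^s\le m2^m$. If $|S|^s\le2^{m-2}$, random functions fail with probability at most $2^{m-2}4^{-m}<1$, so $\psi(m)$ holds.

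Binary search finds $m\le sn+2$ such that $\psi(m)$ holds and either $m=1$ or $\psi(m-1)$ fails. Then $2^{m-3}<|S|^s\le m2^m$. Take $U=\lfloor(m2^m)^{1/s}\rfloor$, with certificate $(m,h_1,\dots,h_m)$. ∎

### 3.1 Auditing the lower bound

**Theorem 3.2.** For every fixed $k>1$ there is a black-box $k$-auditable counter with $q=O(\log n)$ and $r=O(n^2)$.

*Proof.* The counter outputs $U$ and its certificate. The auditor checks the certificate and that $U\le2^{n+1}$. It sets $V=\lceil U/(1+\varepsilon)\rceil$ and $t_0=\lceil2(n+1)/\varepsilon^2\rceil$. If $V<t_0$, it asks for $V$ distinct solutions.

Otherwise it chooses $m$ with $t_0\le V/2^m<2t_0$ and sets $t=\lfloor V/2^m\rfloor$. It checks that every $h\in\mathcal H(n,m,t)$ maps some $t$ distinct solutions to one cell. This is a $\forall\exists$ sentence on $2tn=O(n^2)$ variables. For the honest estimate it holds, since $|S|\ge V\ge t2^m$.

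Suppose $|S|\le(1-2\varepsilon)t2^m$, and let $j=\lfloor\varepsilon t\rfloor$. A random $h$ puts at least $t$ solutions in a given cell with probability at most
$$\binom{|S|}{j}2^{-mj}\Big/\binom tj\le\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^j\le(1-\varepsilon)^j<2^{-n}.$$
So the sentence fails. Acceptance therefore implies $|S|>(1-2\varepsilon)t2^m\ge(1-4\varepsilon)U$. ∎

## 4 Trading Oracle Calls vs Audit Complexity

We now build an adversary that deletes solutions as it answers queries. It can make a Yes answer permanent by protecting a few solutions. For a No answer, it ensures only that the answer survives any $d$ further deletions. If $d$ is still exponential at the end, a small audit query will not notice the loss of most solutions.

Halving $d$ at each call would handle only $O(n)$ calls. The key step, Lemma 4.4, renews the budget. It lets us turn tolerance of $d$ deletions into tolerance of exponentially many well-spread batches of $d/\mathrm{poly}(n)$ deletions. We can do this $\Omega(n/\log n)$ times.

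Fix a black-box pair and a polynomial $w=w(n)\ge n$ bounding its total running time. There are at most $w$ calls, and each has at most $w$ bits, variables and $F$-gates. A direct evaluation of $F$ counts as an NP call. We identify $F$ with its solution set and take $n$ large. Put
$$K=2^{\lfloor n/2\rfloor},\qquad H=2^{\lfloor n/20\rfloor}.$$
By counting, there is a set $S_0\subseteq\{0,1\}^n$ of size $K$ whose Kolmogorov complexity given $n$ is at least $\log\binom{2^n}{K}-1$. Fix one.

### States

A *state* is a pair $(W,T)$ with $W\subseteq T\subseteq S_0$. We write $[W,T]$ for the family of sets between $W$ and $T$. Points of $T\setminus W$ are *free*. An *explicit step* either *protects* a free point, adding it to $W$, or *deletes* it from $T$.

**Definition 4.1.** A nonempty set $Q$ of free points is *cheap*, with *support* $Y\subseteq T\setminus Q$, if:

- $|Y|\le H^2|Q|$; and
- one self-delimiting program of at most $n|Q|/4$ bits outputs $(Q,Y)$ on input $(n,W,T^*)$ for every $T^*\in[W\cup Y,\,T\setminus Q]$.

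To *absorb* $Q$ is to add $Q\cup Y$ to $W$. A state with no cheap set is *saturated*. To *saturate* is to absorb cheap sets until none remains.

**Lemma 4.2.** A state reached from $(\emptyset,S_0)$ by at most $H^5$ explicit steps and any number of absorptions has $|W|=O(H^7)=o(K)$.

*Proof.* The absorbed cheap sets are disjoint. Let $M$ be their total size. Describe $S_0$ by giving $M$, the other $K-M$ points, and the sequence of operations. An explicit step takes $n+2$ bits, and an absorption takes at most $n|Q|/4+2$.

The decoder replays the operations. It holds $W$ and the set $T^*$ obtained from $T$ by removing the cheap sets not yet absorbed. Later cheap sets avoid $W\cup Y$, so each program receives a permitted input. Hence
$$M\Big(\frac n2-1\Big)\le\log\binom{2^n}{K}-\log\binom{2^n}{K-M}\le M\Big(\frac n4+2\Big)+(n+2)H^5+O(n).$$
Thus $M=O(H^5)$, and $|W|\le H^5+(H^2+1)M$. ∎

### Preserving Yes Answers

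A *test* is the universal sentence obtained by fixing $y$ in a $\Sigma_2^P$ query, or by negating an NP query. It has an $O(w)$-bit description.

A *violation* of a test is a pair $(P,Z)$ arising from an evaluation of its matrix, on any $z$ and any $F$, that outputs 0. Here $P$ is the set of points read as solutions and $Z$ is the set read as non-solutions, so $|P|+|Z|\le w$. The violation *occurs in* $S$ if $P\subseteq S$ and $Z\cap S=\emptyset$. A test fails at $S$ exactly when some violation occurs in $S$. Below, "first" refers to lexicographic order.

**Lemma 4.3.** Let $(W,T)$ be saturated, let $X_0,X_1\subseteq T$, and fix a test. Call a violation *relevant* if $P\subseteq T\setminus X_0$ and $Z\cap(W\cup X_1)=\emptyset$. Suppose $T\setminus X_0$ meets $Z$ for every relevant violation. Then so does some $J\subseteq T\setminus X_0$ with $|J|\le w^2(|X_0|+|X_1|+w)$.

*Proof.* Start with $J=\emptyset$. At step $i$, take the first relevant violation $(P_i,Z_i)$ with $Z_i\cap J=\emptyset$, stopping if there is none. Choose $e_i\in Z_i\cap(T\setminus X_0)$ and add $P_i\cup\{e_i\}$ to $J$. It suffices to show that there are fewer than $s=n(|X_0|+|X_1|+w)$ steps.

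Otherwise, after $s$ steps let $Q=\{e_1,\dots,e_s\}$ and $Y=J\setminus Q$. The $e_i$ are distinct and free, and $P_i$ avoids $e_i,\dots,e_s$. Take any $T^*\in[W\cup Y,T\setminus Q]$. The violation chosen at step $i$ remains the first candidate if we also require $P\subseteq T^*\cup\{e_1,\dots,e_{i-1}\}$.

So a program can replay the process from the test, the sets $X_0,X_1$, and the position of each $e_i$ in $Z_i$. This takes $O(s\log w)\le ns/4$ bits, and $|Y|\le ws$. Thus $Q$ is cheap, a contradiction. ∎

Taking $X_0=X_1=\emptyset$, a test that holds at $T$ in a saturated state holds throughout $[W,T]$ after we protect at most $w^3$ points.

### Preserving No Answers

A test is *$d$-false* in $(W,T)$ if it fails at $T\setminus X$ for every set $X$ of at most $d$ free points.

**Lemma 4.4 (Renewal).** Let $(W,T)$ be saturated, let $1\le m\le w^2H$, and let $\varphi$ be a $w^9m$-false test. There are at most $2^w$ sets, each of size at most $wm$, with the following property. If a set $X$ of free points meets each of them in fewer than $m$ points, then $\varphi$ fails at $T\setminus X$.

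*Proof.* A *packing* in a state $(W',T')$ is a list of violations, repetitions allowed, that have $P\subseteq T'$, have $Z\cap W'=\emptyset$, and have pairwise disjoint *free parts* $P\setminus W'$.

We build a decision tree of states, rooted at $(W,T)$. A node $(W',T')$ is a leaf if it has a packing of $m$ violations that occur in $T'$. We associate with the leaf the union of their free parts. Any other node queries a nonempty set $J$ of its free points. It has one child for each way of protecting some points of $J$ and deleting the rest.

We will choose the queries so that each path queries fewer than $w$ points. This proves the lemma. Indeed, there are then at most $2^w$ leaves. Given $X$, follow the path that deletes exactly the queried points lying in $X$. At its leaf, $T\setminus X\in[W',T']$, and $X$ misses one of the $m$ free parts. That violation occurs in $T\setminus X$.

*Choosing a query.* Consider a non-leaf $(W',T')$ reached after querying fewer than $w$ points. For $J\subseteq T'\setminus W'$, let $\nu(J)$ be the largest length, possibly infinite, of a packing whose sets $Z$ all avoid $J$. We query a set $J$ minimizing
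$$\nu(J)+w^3|J|.\tag{1}$$

We first bound this minimum. Take a longest packing of violations occurring in $T'$, and let $X_1$ be the union of its free parts. Then $|X_1|\le w(m-1)$, and every violation occurring in $T'$ has $P\cap X_1\ne\emptyset$. Put $X_0=X_1\cup(T\setminus T')$.

A violation that is relevant for $X_0,X_1$ in $(W,T)$ does not occur in $T'$. So its $Z$ meets $T'\setminus X_1=T\setminus X_0$. Lemma 4.3 gives a set $J^*\subseteq T'$ of size at most $2w^3m$ that meets every such $Z$. If the sets $Z$ of a packing avoid $(X_1\cup J^*)\setminus W'$, then no member is relevant, so each $P$ meets $X_1$. Hence the minimum of (1) is at most $wm+3w^6m<w^7m$.

On the other hand, $\nu(\emptyset)\ge w^7m$. Otherwise, delete from $T'$ the free parts of a longest packing. At most $w^9m$ points of $T$ are then missing, so some violation occurs in what remains, and it extends the packing. The minimizer is therefore nonempty.

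*Bounding the paths.* Suppose a path queries $J_1,\dots,J_s$, and its total first reaches $w$ at $J_s$. Let $Q=J_s$ if $|J_s|\ge w^2$, and let $Q=J_1\cup\dots\cup J_s$ otherwise. In both cases $|Q|\ge w\ge s$. We show that $Q$ is cheap in $(W,T)$.

Write $\nu_j$ for $\nu$ at the $j$th node. The program stores $\varphi$, the queried points outside $Q$, and the branch taken at each queried point. These take $O(|Q|)$ bits. It also stores the numbers $|J_j|$ and $\nu_j(J_j)$. It recovers the points of $Q$ node by node.

Suppose it knows $J_1,\dots,J_{j-1}$ and a proper subset $J'$ of $J_j$. Let $Q'$ be the part of $Q$ still unknown. By the choice of $Q$ and the minimality of (1),
$$|Q'|\le|J_j\setminus J'|+w+w^2<w^3|J_j\setminus J'|\le\nu_j(J')-\nu_j(J_j).$$
Each point of $Q'$ is free at node $j$, so it lies in at most one set $P$ of a packing. Hence some packing of length $\nu_j(J_j)+1$ has every $Z$ avoiding $J'$ and every $P$ avoiding $Q'$. Take the first such packing. By its length, one of its sets $Z$ contains a point of $J_j\setminus J'$. The program stores the position of that point.

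Let $Y$ be the union of the sets $P$ in all the packings used, minus $Q$. Then $|Y|\le w^8m|Q|\le H^2|Q|$. Given $T^*\in[W\cup Y,T\setminus Q]$, the program searches only packings whose sets $P$ lie in $T^*\cup(Q\setminus Q')$. This can only remove candidates, and it keeps the one we chose. So the program finds the same packings.

It stores at most $3|Q|$ numbers and positions, each of $n/20+O(\log n)$ bits. Its length is thus below $n|Q|/4$, contradicting saturation. ∎

### Fooling a Small Query

**Lemma 4.5.** Let $(W,T)$ be saturated, and consider a $\Sigma_2^P$ query on at most $r$ variables, where $r\ge1$. Let $t=\lceil10r/n\rceil$ and $0<p<1$. Suppose all tests of the query are $t\lceil3wp^{-t}\rceil$-false. Then some $J\subseteq T$ with $|J|\le wt$ has the following property. If a random $S\in[W\cup J,T]$ contains each remaining point independently with probability at least $p$, then the query is false at $S$ with probability at least $1-2^{-w}$.

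*Proof.* Start with $J=\emptyset$. Suppose an evaluation of the matrix, on some $(y,z)$ and some $S'\in[W\cup J,T]$, reads $t$ distinct points of $S'\setminus(W\cup J)$. Add the first $t$ such points read to $J$, and repeat.

Given $W\cup J$, these points are determined by $(y,z)$ and the gates that first read them. This is because all other points outside $W\cup J$ read up to that moment are non-solutions. A step therefore costs at most $t(n/10+\lceil\log w\rceil)$ bits. After $w$ steps, $J$ would be cheap with empty support, so the process stops earlier.

Now fix $y$ and reveal $S$ in $\lceil3wp^{-t}\rceil$ rounds. In each round, let $S'$ be $T$ minus the points already found to be outside $S$. Fewer than $t$ points are revealed per round, so by hypothesis a violation occurs in $S'$. Its set $P$ has fewer than $t$ points outside $W\cup J$, and we reveal them. With conditional probability at least $p^t$ they all lie in $S$. The violation then occurs in $S$, because $S\subseteq S'$.

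All rounds fail with probability at most $e^{-3w}$. A union bound over at most $2^w$ values of $y$ finishes the proof. ∎

### 4.1 The lower bound

**Theorem 4.6.** Fix $k>1$ and a black-box $k$-auditable counter with polynomial time bound $w\ge n$. For all sufficiently large $n$,
$$q>\frac{n^2}{10^4\log w}\qquad\text{or}\qquad r>\frac{n^2}{600\log(8k^2)}.$$

*Proof.* Suppose both inequalities fail. Starting from $(\emptyset,S_0)$, we answer the calls of the counter and then those of the auditor. We use at most $\ell=\lfloor n/(450\log w)\rfloor$ phases, each handling up to $g=\lfloor n/21\rfloor$ calls to the $\Sigma_2^P$ oracle. Note that $\ell g>q$. Put
$$d_j=w^{11(\ell-j)}\lceil\sqrt H\rceil,$$
so that $\sqrt H\le d_j\le H$ for $1\le j\le\ell$. At the end of phase $j$ we maintain:

1. The state is saturated.
2. All returned witnesses and all NP answers are valid throughout $[W,T]$.
3. Every test of every $\Sigma_2^P$ query answered No is $d_j$-false.

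*Moves.* At the start of phase $j$, let $d=d_j$ and $m=w^2d$. For $j>1$ we have $w^9m=d_{j-1}$. Apply Lemma 4.4 to all tests of the $\Sigma_2^P$ queries already answered No. This gives a family $\mathcal R$ of at most $w2^{2w}$ sets, each of size at most $w^3d$. Give each set weight 1.

Call a point *heavy* if the sets containing it carry more than a $1/(dH)$ fraction of the total weight. There are always at most $w^3d^2H$ heavy points. We begin by protecting the free ones. A *move* then consists of three actions:

- delete at most $d$ free points;
- double the weight of each set in $\mathcal R$ that contains one of them;
- protect the free points that are now heavy.

No move deletes a heavy point, so each multiplies the total weight by at most $1+1/H$. After at most $H$ moves, the total weight is at most $e|\mathcal R|$. Each set has then been touched by at most $3w$ moves and has lost at most $3wd<m$ points. By Lemma 4.4, the No answers of earlier phases survive any $H$ moves.

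*NP calls.* If the query is false throughout $[W,T]$, answer No. Otherwise take an accepting evaluation on some member of $[W,T]$ and return its witness. Protect the points it reads as solutions. In one move, delete the points of $T$ it reads as non-solutions.

*$\Sigma_2^P$ calls.* Give the $i$th such call of the phase the budget $b_i=2^{g-i}(w+1)$. Suppose some sequence of at most $b_i$ moves makes the query true at the resulting $T$. Then make those moves, return a witness, saturate, and make the witness permanent using Lemma 4.3. Otherwise answer No.

*The invariant.* After call $i$, the phase makes at most $\sum_{i'>i}b_{i'}+w=b_i-1$ moves. Additional protection only restricts the available moves. So a No given to call $i$ remains correct throughout the phase, and also after one further move.

Including that further move, the phase has at most $2^g(w+1)\le H$ moves. The same conclusion therefore holds for the No answers of earlier phases. We saturate when the phase or the run ends, which establishes the invariant.

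At every moment, all answers given so far are valid for $T$. The run therefore obeys the bounds $w,q,r$ and ends within $\ell$ phases. It uses $w^{O(1)}H^4\le H^5$ explicit steps. So the final state has $|T|\ge K/2$ and, by Lemma 4.2, $|W|=o(K)$. The auditor accepts, and $\mathsf{CntEst}\ge K/(2k)$.

*A false acceptance.* Take $p=1/(8k^2)$ and apply Lemma 4.5, with the assumed bound on $r$, to each $\Sigma_2^P$ call of the auditor that was answered No. Its hypothesis holds because
$$t\lceil3wp^{-t}\rceil\le w^{O(1)}2^{n/60}\le\sqrt H.$$
Let $S$ contain $W$, all the resulting sets $J$, and each other point of $T$ independently with probability $p$. All these No answers are valid for $S$ with probability at least $1-w2^{-w}$. By Markov's inequality, with probability at least $1/2$,
$$|S|\le2pK+o(K)<K/(2k^2).$$
Fix $S$ satisfying both events. The auditor's other answers are valid for $S$ by item 2 of the invariant. So it accepts the same estimate and certificate on $S$. But $\mathsf{CntEst}>k|S|$, a contradiction. ∎

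A linear bound holds however the certificate is found.

**Proposition 4.7.** For fixed $k$, a polynomial-time black-box auditor has $r\ge n/2-O(\log n)$, even if the counter has unlimited power.

*Proof.* Saturate $(\emptyset,S_0)$ and fix an accepting run on $S_0$. Keep the points of $W$. For each NP call answered No, keep the set given by Lemma 4.3. For each NP witness, keep the solutions its evaluation reads. For each $\Sigma_2^P$ call, keep the solutions read by any of its at most $2^r$ evaluations.

The kept set has size at most $o(K)+w^22^r$, and the same run is valid on it. Soundness forces this size to be at least $K/k^2$. ∎

## 5 Removing the $\Sigma_3^P$ Oracle

We now show that $O(n^2)$ calls suffice. Let a nondeterministic circuit, possibly with $F$-gates, define sets $A_\alpha\subseteq\{0,1\}^b$ for $\alpha\in\{0,1\}^a$, where $a,b\ge1$. In our application, $A_\alpha$ consists of the hash functions that send some solution to cell $\alpha$. We start with the list of all strings and repeatedly shorten it, keeping every $A_\alpha$ dense.

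The obstacle is that witnesses prove only lower bounds on densities, so a prover can hide members of $A_\alpha$. But hiding members never makes a bad sublist look good. We exploit this to decode bad choices from $\alpha$, and then find a choice that no $\alpha$ encodes.

Consider a list of $LBG$ strings, indexed by a circuit and divided into an $L\times B$ grid of groups of size $G$. Here $L$ and $B$ are polynomial, while $G$ may be exponential. An *array* is an $L\times B$ matrix over $\{0,1/G,\dots,1\}$. Let $v_\alpha$ be the array of densities of $A_\alpha$ in the groups. Write $\bar v$ for the mean entry of $v$. For $\sigma\in[B]^L$, put $v[\sigma]=\frac1L\sum_jv(j,\sigma_j)$.

### Avoiding a Decoder

Suppose a polynomial-time predicate declares some arrays *admissible*, including every $v_\alpha$. A *$\delta$-view* of $\alpha$ is an admissible array $v$ with $v\le v_\alpha+\delta$ entrywise.

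**Lemma 5.1.** Let $\mathsf{Dec}$ be a polynomial-time map from arrays to $\{0,1\}^{2a}$, and let $\tau>0$ be inverse polynomial. With at most $4a$ calls to a $\Sigma_2^P$ oracle, one can find in polynomial time a string $\xi\in\{0,1\}^{2a}$ such that every $\alpha$ has a $\tau$-view $v$ with $\mathsf{Dec}(v)\ne\xi$.

*Proof.* For a binary string $p$ with $|p|\le2a$, say that $\alpha$ *$\delta$-unfolds to $p$* if every $\delta$-view $v$ of $\alpha$ satisfies the following.

- If $|p|=2a$, then $\mathsf{Dec}(v)=p$.
- If $|p|<2a$, then the two halves of $\mathsf{Dec}(v)$ $\delta$-unfold to $p0$ and $p1$ respectively.

Let $\gamma=\tau/(2a+1)$. We first show how to *probe* a string $p$ of length $i$ with one call. The probe either returns an $\alpha$ that $i\gamma$-unfolds to $p$, or establishes that no $\alpha$ $(i+1)\gamma$-unfolds to $p$.

Let a string $\rho$ of $\lambda\ge2$ random bits specify independent samples from every group, each within statistical distance $\gamma/4$ of uniform. Let $\hat v_\beta$ be the resulting empirical array of $A_\beta$. Call $\rho$ *accurate* if $|\hat v_\beta-v_\beta|\le\gamma/2$ entrywise for every $\beta$. By Hoeffding's inequality and a union bound, polynomially many samples make the probability of inaccuracy less than $1/\lambda$.

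Let $\mathsf{Ref}(\alpha,\rho)$ say that $\alpha$ fails to unfold to $p$ when the views of each $\beta$ are taken to be the admissible arrays $v\le\hat v_\beta+(i+\frac12)\gamma$. This predicate is in NP. A witness consists of one failing branch of the recursion, an array at each level, and membership witnesses for enough samples to justify each array.

For accurate $\rho$, these views include all $i\gamma$-views, and all of them are $(i+1)\gamma$-views. We submit the $\Sigma_2^P$ query
$$\exists\alpha,s_1,\dots,s_\lambda\ \forall\rho\ \bigvee_{l}\neg\mathsf{Ref}(\alpha,\rho\oplus s_l).$$
If $\alpha$ $(i+1)\gamma$-unfolds to $p$, then $\Pr_\rho[\mathsf{Ref}]<1/2$, so random shifts work with positive probability. If $\alpha$ does not $i\gamma$-unfold to $p$, then $\Pr_\rho[\neg\mathsf{Ref}]<1/\lambda$, so no shifts work. This implements the probe.

We now maintain a string $p$ to which nothing $(|p|+1)\gamma$-unfolds. The empty string qualifies. Otherwise, following the exact arrays down all branches would express every $2a$-bit string as one of the $2^a$ values $\mathsf{Dec}(v_\beta)$.

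If $|p|=2a$, output $\xi=p$. Otherwise probe $p0$ and $p1$. If a probe answers No, continue from that string. If they return $\alpha_0$ and $\alpha_1$, output $\xi=\alpha_0\alpha_1$.

In either terminal case, an $\alpha$ whose $\tau$-views all decode to $\xi$ would $(|p|+1)\gamma$-unfold to $p$. So no such $\alpha$ exists. ∎

### Shortening the List

We will keep one group from each row, chosen by a codeword of a standard concatenated code.

**Lemma 5.2.** Given $\kappa\ge1$ and $B\ge2$, one can construct in time $\mathrm{poly}(\kappa,B)$, with one NP call, an efficiently computable code $E:\{0,1\}^\kappa\to[B]^L$ with $L\le\kappa B^{O(1)}$. For every array $v$, at most $8B^3$ strings $x$ satisfy $v[E(x)]\le\bar v-1/B$, and they can be listed in polynomial time.

*Proof.* We begin with a bound valid for any length $L$. Suppose $t$ words pairwise agree on at most a $1/B+1/(8B^3)$ fraction of positions, and each satisfies $v[\sigma]\le\bar v-1/(2B)$. Put $g_\sigma(j,c)=\mathbf 1[\sigma_j=c]-1/B$, and use the entrywise inner product divided by $L$.

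Then $\langle v,g_\sigma\rangle=v[\sigma]-\bar v$ and $\|v\|^2\le B$. Also, $\langle g_\sigma,g_{\sigma'}\rangle$ is the fractional agreement minus $1/B$. Cauchy–Schwarz applied to $v$ and $\sum g_\sigma$ gives
$$\frac{t^2}{4B^2}\le B\Big(t+\frac{t^2}{8B^3}\Big),\qquad\text{so}\qquad t\le8B^3.\tag{2}$$

Let $f=\lceil\log(64B^5\kappa)\rceil$, $\kappa'=\lceil\kappa/f\rceil$ and $L_1=64B^5\kappa'$. Regard $x$ as a polynomial of degree less than $\kappa'$ over $GF(2^f)$, and evaluate it at $L_1$ points. Encode each value by an inner code over $[B]$ with pairwise agreement at most $1/B+1/(16B^3)$. Hoeffding's inequality gives such a code of length $O(fB^6)$, and an NP call finds one.

The concatenated code has the required length. Its pairwise agreement is at most $1/B+1/(16B^3)+\kappa'/L_1$, so (2) gives the list size.

To find the list, split $v$ into its $L_1$ blocks. In each block, list the inner words whose value is at least $1/(2B)$ below the block mean. By (2), this produces at most $8B^3L_1$ points. By averaging, the polynomial of each desired $x$ passes through at least $L_1/(2B)$ of them. Since $L_1/(2B)>\sqrt{8B^3L_1\kappa'}$, Proposition 2.1 finds them all. ∎

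**Lemma 5.3.** There is an absolute constant $c$ with the following property. Suppose every $A_\alpha$ has density at least $\mu$ in a circuit-indexed list of length $D\ge aB^c$, where $B\ge2$ is polynomially bounded. With $O(a\log B)$ calls to a $\Sigma_2^P$ oracle, one can compute in polynomial time a nonempty sublist of length at most $D/B$ in which every $A_\alpha$ has density at least $\mu-3/B$.

*Proof.* Let $h=\lceil\log(8B^3)\rceil+1$, and take $E$ from Lemma 5.2 with $\kappa=2ah$. Choose $c$ so that $D\ge LB^2$. Discard fewer than $LB$ entries and divide the rest into an $L\times B$ grid of equal groups. Then $\bar v_\alpha\ge\mu-1/B$ for all $\alpha$.

We choose a message in $h$ chunks $\xi_1,\dots,\xi_h$ of $2a$ bits each. With $\tau=1/(hB)$, define
$$\Lambda_i(v)=\{x:\ x\text{ begins with }\xi_1\cdots\xi_i\ \text{ and }\ v[E(x)]\le\mu-2/B-i\tau\}.$$
We maintain $|\Lambda_i(v_\alpha)|\le N_i:=8B^3/2^i$ for every $\alpha$. For $i=0$ this follows from Lemma 5.2.

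To choose $\xi_{i+1}$, call $v$ admissible if $\bar v\ge\mu-1/B$ and $|\Lambda_i(v)|\le N_i$. Every $v_\alpha$ is admissible. For admissible $v$, at most one value of the next chunk is shared by more than $N_i/2$ members of $\Lambda_i(v)$. Let $\mathsf{Dec}(v)$ be that value when it exists, and $0^{2a}$ in all other cases. Admissibility and $\mathsf{Dec}$ are computable in polynomial time by Lemma 5.2. Let $\xi_{i+1}$ be the output of Lemma 5.1.

Every $\tau$-view $v$ of $\alpha$ satisfies $\Lambda_{i+1}(v_\alpha)\subseteq\Lambda_i(v)$. If $|\Lambda_{i+1}(v_\alpha)|>N_i/2$, all these views would therefore decode to $\xi_{i+1}$, which Lemma 5.1 excludes. This preserves the invariant.

Finally $N_h<1$, so $x=\xi_1\cdots\xi_h$ satisfies $v_\alpha[E(x)]>\mu-3/B$ for every $\alpha$. Keep group $E(x)_j$ in each row $j$. ∎

**Theorem 5.4.** Fix $0<\eta<1$. Suppose we are given $\mu$ and promised that every $A_\alpha$ has density at least $\mu$ in $\{0,1\}^b$. A deterministic polynomial-time algorithm making $O(ab)$ calls to a $\Sigma_2^P$ oracle finds a nonempty list of $O(a)$ strings in which every $A_\alpha$ has density at least $\mu-\eta$.

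*Proof.* Let $M$ be a sufficiently large constant depending on $\eta$. Start with all $D=2^b$ strings. While $D\ge aM^c$, apply Lemma 5.3 with
$$B=\min\big\{\lceil6b/\eta\rceil,\ \lfloor(D/a)^{1/c}\rfloor\big\}.$$
The values $\log B$ sum to at most $b$. So there are at most $b$ rounds and $O(ab)$ calls. Each round adds polynomially many gates to the indexing circuit.

Rounds that use the first value of $B$ lose at most $\eta/2$ density in total. Any other round loses at most $6(a/D)^{1/c}$. Since $D$ at least halves each time, these losses sum to at most $6/(M(1-2^{-1/c}))\le\eta/2$. ∎

### 5.1 The counter and its audit

Recall $\varepsilon$ and $S$ from Section 3.

> **Algorithm 1: CoverCounter$(F)$**
> 1. Compute $U$ and its certificate by Lemma 3.1.
> 2. Choose $m$ so that $u:=U/2^m$ lies in $(\varepsilon/2,\varepsilon]$.
> 3. For $\alpha\in\{0,1\}^m$, let $A_\alpha=\{h\in\mathcal H(n,m,2):\exists z\ F(z)\wedge h(z)=\alpha\}$.
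> 4. Apply Theorem 5.4 with $\mu=(1-2\varepsilon)u$ and $\eta=\varepsilon^2/2$, obtaining $h_1,\dots,h_\ell$.
> 5. Return $\mathsf{CntEst}=U$, the certificate from line 1, and $h_1,\dots,h_\ell$.

The auditor recomputes $m$ and $u$. It checks that $\ell\ge1$ and that $m$ and $\ell$ obey the counter's $O(n)$ bounds. It checks the certificate of $|S|\le U$ with an NP call. It then checks
$$\varphi_{cover}:=\forall\alpha\ \forall I\subseteq[\ell]\ \exists z\ \Big(|I|\ge(1-3\varepsilon)u\ell\ \vee\ \big(F(z)\wedge\bigvee_{i\notin I}h_i(z)=\alpha\big)\Big).$$
Quantifying over $I$ lets a single assignment $z$ certify that many functions reach the cell $\alpha$.

**Theorem 5.5.** For every fixed $k>1$, Algorithm 1 and this auditor form a black-box $k$-auditable counter with $q=O(n^2)$ and $r=O(n)$. The same auditor also works with a counter that makes a single $\Sigma_3^P$ call.

*Proof.* The sentence $\varphi_{cover}$ has $m+\ell+n=O(n)$ variables. It holds exactly when every $\alpha$ lies in $h_i(S)$ for at least $(1-3\varepsilon)u\ell$ indices $i$.

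For soundness, count the pairs $(\alpha,i)$ with $\alpha\in h_i(S)$. This gives $\ell|S|\ge(1-3\varepsilon)u\ell2^m$. Acceptance therefore implies $(1-3\varepsilon)U\le|S|\le U$.

For completeness, put $u'=|S|/2^m\in[(1-\varepsilon)u,u]$. By pairwise independence and inclusion–exclusion, each $A_\alpha$ has density at least $u'-u'^2\ge(1-2\varepsilon)u$. So the promise of Theorem 5.4 holds. Each $A_\alpha$ has density at least $\mu-\eta\ge(1-3\varepsilon)u$ in the returned list, and $\varphi_{cover}$ holds. Since $a,b=O(n)$, the counter makes $O(n^2)$ calls.

Finally, the auditor's acceptance condition is a $\forall\exists$ sentence. One $\Sigma_3^P$ call therefore finds an accepted estimate and certificate. ∎

## 6 Discussion and Perspectives

In the black-box model with uncharged NP calls, the optimal audit complexity stays at $\Theta(n^2)$ as the budget of $\Sigma_2^P$ calls grows from $O(\log n)$ to $o(n^2/\log n)$. It falls to $\Theta(n)$ by $O(n^2)$ calls. Thus the $\Sigma_3^P$ oracle of [7] can be removed, but only by making nearly quadratically many calls to the weaker oracle.

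Three limitations remain. First, our bounds on the number of calls differ by a factor of $\log n$. The adversary loses a polynomial factor at each renewal, while the algorithm gains a constant factor per use of Lemma 5.1. Second, the lower bound lets the oracle choose its witnesses, so it does not cover an oracle that returns the lexicographically first witness at unit cost. Third, it does not cover algorithms that inspect the clauses of $F$. Extending it unconditionally to those would prove $\mathsf P\ne\mathsf{NP}$.
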